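\documentclass[12pt,onecolumn,draftclsnofoot,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Hardness of Finding Elementary Trapping Sets Denser Than a Cycle in LDPC Codes of Large Check Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a low-density parity-check (LDPC) code of variable degree $\alpha$, a leafless elementary trapping set (LETS) of size $a$ has between $0$ and $(\alpha-2)a$ unsatisfied check nodes. Sets at the lower end are codewords. Sets at the upper end are unions of cycles, and are easy to find. We prove that, unless RP = NP, no efficient algorithm improves on a cycle by a fixed margin once the check degree is large. More precisely, fix $\alpha\geq3$, $\epsilon>0$, and a sufficiently large constant check degree. Given a regular code of length $n$ that has a LETS with no unsatisfied check node and size at most $n^{\sigma}$, it is hard to find an elementary trapping set of any size $a$, up to a constant fraction of $n$, with at most $(\alpha-2-\epsilon)a$ unsatisfied check nodes. This holds for every fixed $\sigma>0$ and every fixed lower bound on the girth, and the constant $\alpha-2$ is best possible. For $\alpha\geq4$, it follows that it is hard to find any elementary absorbing set in this range of sizes. Under the same assumption, we also show that for every $K$ it is hard to find a $3$-regular subgraph in a bipartite graph that has a $K$-regular subgraph.
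\end{abstract}

\section{Introduction}

When an iterative decoder of a low-density parity-check (LDPC) code fails at a high signal-to-noise ratio, the errors usually sit on a {\em trapping set (TS)} \cite{Ric}. An $(a,b)$ TS consists of $a$ variable nodes that leave $b$ check nodes unsatisfied. Work on error floors has concentrated on {\em elementary} trapping sets (ETSs), which meet each check node at most twice. The main subclasses are the {\em leafless} ETSs (LETSs) \cite{HB} and the {\em elementary absorbing sets} (EABSs) \cite{Dol}. If the variable degree is $\alpha$, every LETS satisfies $0\leq b\leq(\alpha-2)a$. A LETS with $b=0$ is the support of a codeword, and we call it an {\em elementary codeword}. At the other extreme, a shortest cycle in a Tanner graph of girth at least six gives a LETS with $b=(\alpha-2)a$. Search algorithms such as that of \cite{HB} start from cycles and enlarge them into structures with a smaller ratio $b/a$. We ask how far an efficient algorithm can lower this ratio.

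McGregor and Milenkovic \cite{MM} proved that several minimization problems for TSs and ETSs are hard to approximate within constant factors. Dehghan and Banihashemi \cite{DB} proved that, for LETSs and for EABSs, minimizing $b$ for a given $a$, or $a$ for a given $b$, is NP-hard to approximate within any factor. More recently, Jia {\em et al.} \cite{Jia} showed that the minimum distance problem is NP-complete for regular Tanner graphs of any fixed degrees at least three. In the instances of \cite{DB}, all feasible solutions have the same objective value, so what is shown to be hard is to hit one class $(a,b)$ exactly. This leaves room for an algorithm which, on a code with a small elementary codeword, returns a somewhat larger LETS with a few unsatisfied check nodes. For a code designer, such an algorithm would be nearly as useful as an exact one.

In this paper, we exclude such algorithms for large check degrees, and determine the exact threshold. Fix $\alpha\geq3$ and $\epsilon>0$, let the check degree $\beta$ be a sufficiently large constant, and assume RP $\neq$ NP. Suppose that an $(\alpha,\beta)$-regular code of length $n$ is promised to have an elementary codeword of weight at most $n^{\sigma}$, where $\sigma>0$ is arbitrary. We prove that no polynomial-time algorithm can find an $(a,b)$ ETS with $b\leq(\alpha-2-\epsilon)a$, even if $a$ may be as large as a fixed constant fraction of $n$. The same holds for sets that meet each check node a bounded number of times, with $\beta$ depending on the bound. When $a$ is prescribed, it is hard to distinguish a minimum of $b=0$ from a minimum above $(\alpha-2-\epsilon)a$. Up to $\epsilon$, this gap is the whole range of $b$.

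Three further results follow. First, for $\alpha\geq4$ and under the same conditions, one cannot efficiently find any EABS in this range of sizes. Second, a simple algorithm finds an {\em unrestricted} TS with $b\leq(\alpha/2+\epsilon)a$ whose size is polynomial in the weight of the codeword. For $\alpha\geq5$ and large $\beta$, the restriction to elementary sets therefore makes the search harder. Third, unless RP = NP, one cannot efficiently find a $3$-regular subgraph in a bipartite graph that has a $K$-regular one, however large the constant $K$ is. This is a gap form of the classical NP-completeness of the cubic subgraph problem \cite{GJ}.

The reduction starts from the 2-to-2 Games Theorem \cite{DKKMS,KMS}, and does not need the Unique Games Conjecture. We use the long code analysis of \cite{KKMO,MOO}, and obtain bounded degrees by sampling, as in \cite{Tre}. The main difficulty is that the graph must stop a set from using all the labels of the game at once. Merging many check nodes into one does this, since an ETS may use the merged node only twice. Merging, however, creates new cycles. The new ingredient is a way of merging that adds almost no cycles to any subgraph of bounded degree. The use of rapidly increasing degrees for such a purpose goes back to Pyber, R\"odl and Szemer\'edi \cite{PRS}, who constructed dense graphs with no $3$-regular subgraph. We arrange the degrees along a tree built by a nested recursion, and choose them at random so that a trapping set cannot adapt to them. The resulting lower bound on $\beta$ is extremely large, and we make no claim for small degree pairs such as $(3,6)$.

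Section~\ref{sec2} contains the definitions and the known results that we use. Section~\ref{sec3} proves the results on LETSs. Section~\ref{sec4} treats EABSs, unrestricted TSs and regular subgraphs, and Section~\ref{sec5} concludes the paper.

\section{Preliminaries}
\label{sec2}

We write $[q]=\{1,\ldots,q\}$. The numbers of nodes and edges of a graph $F$ are $v(F)$ and $e(F)$. Subgraphs need not be induced. The {\em girth} is the length of a shortest cycle. In a multigraph, two parallel edges form a cycle of length two.

A {\em Tanner graph} $G$ is a simple bipartite graph on variable nodes and check nodes. It is {\em $(\alpha,\beta)$-regular} if all variable nodes have degree $\alpha$ and all check nodes have degree $\beta$. For a set $S$ of variable nodes, $N(S)$ is its set of neighbors, and $G(S)$ is the subgraph induced on $S\cup N(S)$. A nonempty $S$ is an {\em $(a,b)$ TS} if $|S|=a$ and $G(S)$ has $b$ check nodes of odd degree. We call $S$ {\em $\Delta$-bounded} if every check node has degree at most $\Delta$ in $G(S)$. An {\em ETS} is a $2$-bounded TS. It is a {\em LETS} if each of its variable nodes has at least two neighbors of degree two in $G(S)$, and an {\em EABS} if each has more neighbors of degree two than of degree one.

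If the variable degree is $\alpha$, then $G(S)$ has $\alpha|S|$ edges, and so has at least $2|N(S)|-\alpha|S|$ check nodes of degree one. Hence every $(a,b)$ TS satisfies
\begin{equation}\label{eq:b}
b\geq 2|N(S)|-\alpha a .
\end{equation}

We call a problem {\em hard} if the following holds: a randomized polynomial-time algorithm that solves it with probability at least $2/3$, on every input satisfying its promise, would imply NP $\subseteq$ BPP. This inclusion is equivalent to RP = NP.

A {\em unique game} with $R$ labels is a bipartite multigraph $(U\cup V,E)$ without isolated nodes, with a permutation $\pi_e$ of $[R]$ on each edge. A labeling $\chi:U\cup V\to[R]$ satisfies $e=(u,v)$ if $\pi_e(\chi(u))=\chi(v)$. The {\em value} of the game is the largest fraction of edges satisfied by a labeling. We write $\mu$ for the distributions on $U$ and on $V$ of the ends of a uniformly random edge.

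Let $f:[q]^R\to[0,1]$, with the uniform measure on $[q]^R$. We write $\mathsf{T}f(x)$ for the expected value of $f$ after each coordinate of $x$ is independently resampled with probability $1/2$. If $f=\sum_{I\subseteq[R]}f_I$ is the Efron--Stein decomposition, the {\em low-degree influence} of coordinate $i$ is ${\rm Inf}_i^{\ell}(f)=\sum_{I\ni i,\,|I|\leq\ell}\|f_I\|_2^2$. It is convex in $f$ and at most $1$, and its sum over $i$ is at most $\ell$.

We use the following known results.
\begin{enumerate}
\item[(R1)] \cite{DKKMS,KMS} For every $s_0>0$ there is $R$ such that it is NP-hard to distinguish unique games with $R$ labels of value at least $1/3$ from those of value at most $s_0$. (The theorem gives any constant below $1/2$ in place of $1/3$.)
\item[(R2)] \cite{MOO} For every $q$ and $\xi>0$ there are $\ell$ and $\tau>0$ such that $\E[(\mathsf{T}f)^2]\leq(\E f)^{3/2}+\xi$ for every $f:[q]^R\to[0,1]$ with $\max_i{\rm Inf}_i^{\ell}(f)\leq\tau$. This is the Majority Is Stablest theorem at correlation $1/4$, together with the hypercontractive bound $p^{8/5}\leq p^{3/2}$ on the stability of a Gaussian set of measure $p$.
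\item[(R3)] \cite{McD} If a function of at most $L$ independent variables changes by $O(1)$ when one variable changes, then it is within $L^{2/3}$ of its mean except with probability $\exp(-\Omega(L^{1/3}))$.
\item[(R4)] Fix $3\leq\alpha\leq\beta$, $\ell$ and $\xi>0$, and draw an $(\alpha,\beta)$-regular graph with $n$ variable nodes from the configuration model. The probability that its girth exceeds $\ell$ tends to a positive constant, by the Poisson limit of the short cycle counts (see, e.g., \cite{DBc}). There is $\lambda'=\lambda'(\alpha,\beta,\xi)>0$ such that, with probability $1-o(1)$, every set $S$ of at most $\lambda'n$ variable nodes has $|N(S)|\geq(\alpha-1-\xi)|S|$ \cite[Ch.~8]{RU}.
\item[(R5)] \cite{JS} For every $K$ there is $C_K$ such that every graph of maximum degree $d\geq3$ and average degree at least $C_K\log\log d$ has a $K$-regular subgraph. This is used only in Theorem~\ref{T5}.
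\end{enumerate}

We study the three problems below. In each, $G$ is an $(\alpha,\beta)$-regular Tanner graph with $n$ variable nodes and girth at least $g$, and $\alpha,\beta,g,\Delta,\epsilon,\lambda,\sigma$ are constants.
\begin{itemize}
\item {\em Find-TS}: Given $G$ that has an elementary codeword of weight at most $n^\sigma$, find a $\Delta$-bounded $(a,b)$ TS with $a\leq\lambda n$ and $b\leq(\alpha-2-\epsilon)a$.
\item {\em Gap-$b$-LETS}: Given $G$ and a LETS of size $a\leq n^\sigma$ in $G$, distinguish the case that $G$ has an $(a,0)$ LETS from the case that every ETS of size $a$ has $b>(\alpha-2-\epsilon)a$.
\item {\em Find-EABS}: Given $G$ that has an elementary codeword of weight at most $n^\sigma$, find an EABS of size at most $\lambda n$.
\end{itemize}
Hardness of {\em Find-TS} for $\Delta=2$ implies hardness of finding a LETS with the same parameters. In {\em Gap-$b$-LETS}, a feasible solution is part of the input, so the difficulty lies only in the value of $b$.

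\section{Computational Complexity of Finding Dense LETSs}
\label{sec3}

\begin{theo}\label{T1}
For all integers $\alpha\geq3$ and $\Delta\geq2$ and every $0<\epsilon\leq1$, there is $\beta_0$ with the following property. For every $\beta\geq\beta_0$ there is $\lambda>0$ such that {\em Find-TS} is hard for every $\sigma>0$ and every $g$.
\end{theo}

\begin{proof}
The proof has nine steps. Throughout, $c=40^{-\alpha}$, and we may assume $g\geq4$. Steps 1--6 establish the following reduction, and Steps 7--9 derive the theorem from it.

\begin{fact}\label{F1}
For all integers $\alpha\geq3$, $k\geq1$, $\Delta\geq2$ and every $0<\theta\leq1$, there is $\beta_0\geq\alpha$ such that, for every $g$ and $0<\gamma<1$, there is $s_0>0$ with the following property. For each fixed $R$, a randomized polynomial-time algorithm maps a unique game with $R$ labels to an integer $m$ and a Tanner graph $G_0$ of variable degree $\alpha$, check degrees at most $\beta_0$ and girth at least $g$. The integer $m$ can be made larger than any constant, and with probability at least $0.9$:
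\begin{enumerate}
\item[(a)] If the game has value at least $1/3$, then $G_0$ has a $k$-bounded set $A$ with $|A|\geq ckm$ and $|N(A)|\leq m$.
\item[(b)] If the game has value at most $s_0$, then every subgraph $F$ of $G_0$ with check degrees at most $\Delta$ satisfies $e(F)\leq(1+\theta)v(F)+\gamma m$.
\end{enumerate}
\end{fact}

{\bf Step 1.} (Encoding the game)
Let $q\geq2$. A {\em type} is a pair $(u,x)\in U\times[q]^R$. A random type has $u\sim\mu$ and $x$ uniform. A {\em move} from $(u,x)$ picks a uniformly random edge $e=(u,v)$ at $u$ and returns $(v,y)$. Here, independently for each $i$, the entry $y_{\pi_e(i)}$ is copied from $x_i$ with probability $1/2$ and is uniform otherwise. A move from a random type returns $(v,y)$ with probability $\mu(v,y):=\mu(v)q^{-R}$. For $Z\subseteq V\times[q]^R$, let $\kappa_Z(u,x)$ be the probability that a move from $(u,x)$ lands in $Z$.

\begin{fact}\label{F2}
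For every $q$ and $\delta,\gamma'\in(0,1)$ there is $s_0>0$ such that, in a game of value at most $s_0$, every $Z$ has a set $U_Z\subseteq U$ with
\[
\mu(U_Z)\leq\delta^{-6}\mu(Z),\qquad
\Pr\big[u\notin U_Z,\ \kappa_Z(u,x)>\delta\big]\leq\delta\mu(Z)+\gamma' .
\]
\end{fact}

To prove this, let $f_v(y)=1_Z(v,y)$, and let $f_u(x)$ be the average of $f_v(x\circ\pi_e^{-1})$ over the edges $e=(u,v)$ at $u$. Then $\kappa_Z(u,\cdot)=\mathsf{T}f_u$, and the mean of $\E f_u$ over $u\sim\mu$ is $\mu(Z)$. Put $U_Z=\{u:\E f_u>\delta^6\}$. Markov's inequality gives the first bound.

Take $\ell$ and $\tau$ from (R2) with $\xi=\gamma'\delta^2/2$. Call $u$ influential if ${\rm Inf}_i^\ell(f_u)>\tau$ for some $i$, and give it such a label $i$. By convexity, at least a $\tau/2$ fraction of the edges at $u$ have ${\rm Inf}^\ell_{\pi_e(i)}(f_v)\geq\tau/2$. Each $v$ has at most $2\ell/\tau$ coordinates with influence this large, and we label it by a random one of them, if there is one. If the influential nodes have measure $p$, the expected fraction of satisfied edges is at least $p\tau^2/(4\ell)$. So $p\leq\gamma'/2$ when $s_0=\gamma'\tau^2/(8\ell)$. For any other $u\notin U_Z$, (R2) gives
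\[
\Pr_x[\kappa_Z(u,x)>\delta]\leq\delta^{-2}\big((\E f_u)^{3/2}+\xi\big)\leq\delta\,\E f_u+\gamma'/2 .
\]
Averaging over $u$ proves Fact~\ref{F2}.

{\bf Step 2.} (Construction of $G_0$)
We first fix the constants
\begin{gather*}
\Lambda=\max(\alpha,\Delta+1),\quad \zeta=\frac{\theta}{4\Lambda(\alpha+1)},\quad r=\lceil2/\zeta\rceil,\quad M=\lceil2^{k+4}/\zeta\rceil,\\
\eta=\frac{c}{100},\quad d_0=k+2\alpha+1,\quad \delta=\frac{\zeta}{3d_0^{M+r+4}},\quad D_*=\lceil\Lambda\delta^{-7}/\eta\rceil .
\end{gather*}

Next we build a rooted tree of depth $r$ by depth-first search, numbering its leaves $1,2,\ldots$ as they appear. When the search reaches a node $\nu$, let $j(\nu)$ be the number of leaves created before it.
\begin{itemize}
\item If $\nu$ has depth less than $r$, it receives $\lceil r\,d_{j(\nu)}^{\,r+1}/\eta\rceil$ children.
\item If $\nu$ has depth $r$, it is leaf $j=j(\nu)+1$. We put $T_j=\lceil3\cdot2^jd_{j-1}^{M+r+1}/\zeta\rceil$, and define
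\[
D_{j,1}=\max(D_*,d_{j-1}),\quad D_{j,t+1}=T_j^2D_{j,t}^{M+1}\ \ (1\leq t<T_j),\quad d_j=2D_{j,T_j}.
\]
\end{itemize}
The tree has bounded depth and every node has finitely many children, so it is finite. Let $J$ be its number of leaves, and let $p_j$ be the probability that a descent from the root through uniformly random children ends at leaf $j$. Put $\beta_0=kd_J$ and $q=\lceil d_J/\eta\rceil$. These depend only on $\alpha,k,\Delta,\theta$. Finally, put $\gamma'=\gamma/(\Lambda q)$ and take $s_0$ from Fact~\ref{F2}.

We now define a random bipartite multigraph $\Gamma$ between $L$ {\em units} and a set of {\em bins}. The bins are partitioned into {\em cells}. Each cell $C$ has a {\em rank} and a {\em load} $D_C\geq3$.
\begin{itemize}
\item For each $(v,y)\in V\times[q]^R$ there is a {\em variable cell} of rank $0$ and load $\alpha$, with $kL\mu(v,y)/\alpha$ bins.
\item For each $u\in U$, $j\in[J]$ and $t\in[T_j]$ there is a {\em check cell} $(u,j,t)$ of rank $j$ and load $D_{j,t}$, with $L\mu(u)p_j/(T_jD_{j,t})$ bins.
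\end{itemize}
We take $L$ large and polynomial in the size of the game, so that these numbers and $m:=2L/q$ are integers, and both $|E|$ and the number of cells are at most $L^{1/10}$. Asymptotic notation refers to $L\to\infty$.

The units are independent, and each has $k+1$ edges, called {\em ports}. A unit first draws a random type $(u,x)$. Each of its $k$ variable ports independently makes a move from $(u,x)$ and attaches to a uniformly random bin of the resulting cell. The unit also draws a leaf $j$ by a random descent, and a uniform $t\in[T_j]$. Its check port attaches to a uniformly random bin of the cell $(u,j,t)$. Each bin of a cell $C$ thus receives $D_C$ ports in expectation.

A bin of $C$ is {\em overloaded} if it receives more than $2D_C$ ports. Let $\Gamma_j$ be the subgraph induced on all units and all bins of rank at most $j$ that are not overloaded. Its maximum degree is at most $d_j$, so its balls of radius $r$ have at most $d_j^{r+1}$ nodes. A unit is {\em under} a tree node $\nu$ if its descent passes through $\nu$. We discard a unit $w$ in each of the following cases:
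\begin{enumerate}
\item[(i)] its check bin is overloaded;
\item[(ii)] for some tree node $\nu$, both $w$ and another unit within distance $r$ of $w$ in $\Gamma_{j(\nu)}$ are under the same child of $\nu$;
\item[(iii)] it lies on a cycle of $\Gamma$ of length at most $\max(r,2g)$.
\end{enumerate}
Let $\Gamma^*$ be $\Gamma_J$ without the discarded units.

The variable nodes of $G_0$ are the variable bins that receive exactly $\alpha$ ports, none from a discarded unit. The check nodes are the check bins. Each port of a variable node gives one edge, to the check bin of the unit that owns the port. Check degrees are at most $kd_J=\beta_0$. A cycle of length $\ell\geq2$ in $G_0$ gives a closed walk of length $2\ell$ in $\Gamma^*$ that uses some port exactly once, and such a walk contains a cycle. By (iii), $G_0$ is simple and has girth at least $g$.

\begin{fact}\label{F3}
No path of length at most $r$ in $\Gamma^*\cap\Gamma_{j-1}$ joins two distinct units with leaf $j$.
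\end{fact}

We show by induction on the depth $i$ of a tree node $\nu$ that any path of length at most $r$ in $\Gamma^*\cap\Gamma_{j(\nu)}$, between distinct units $w,w'$ under $\nu$, contains at least $i$ check bins. The case $i=r$ gives the fact, and the case $i=0$ is trivial. Let $\nu'$ be the parent of $\nu$. By (ii), the path does not lie in $\Gamma_{j(\nu')}$, so it contains a bin with rank in $(j(\nu'),j(\nu)]$. Consider the first such bin starting from $w$, and let $w''$ be the unit just before it. Then $w''$ is under $\nu'$ but not under $\nu$, so $w''\neq w$. The subpath from $w$ to $w''$ lies in $\Gamma_{j(\nu')}$, and by induction contains at least $i-1$ check bins. The bin after $w''$ is one more.

{\bf Step 3.} (Proof of Fact~\ref{F1}(a))
Let $\chi$ satisfy at least a third of the edges. Call a unit of type $(u,x)$ {\em active} if $x_{\chi(u)}=1$, and a variable cell $(v,y)$ active if $y_{\chi(v)}=1$. The active cells contain $kL/(\alpha q)$ bins. A variable port belongs to an active unit and lands in an active cell with probability at least $\frac13\cdot\frac1q\cdot\frac12$. Let $\rho_C$ be the probability that a port belongs to an active unit, given that it lands in $C$. The average of $\rho_C$ over the bins of active cells is then at least $1/6$.

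A bin of $C$ receives two ports from the same unit with probability $O(1/|C|)=o(1)$. By the Poisson approximation, it receives exactly $\alpha$ ports, all from active units, with probability
\[
e^{-\alpha}(\alpha\rho_C)^\alpha/\alpha!-o(1)\geq(\rho_C/e)^\alpha-o(1).
\]
We have $(6e)^{-\alpha}/\alpha\geq4c$ for $\alpha\geq3$. By Jensen's inequality and (R3), with probability $1-o(1)$ there are at least $3ckL/q$ such bins, and at most $m$ active units.

Call an active unit {\em spoiled} if it is discarded or shares its check bin with another active unit. Condition on a given unit being active.
\begin{itemize}
\item It shares its check bin with another active unit with probability at most $d_J/q\leq\eta$.
\item Rule (i) applies with probability at most $1/D_*\leq\eta$, by Chebyshev's inequality.
\item Given the types, the graph $\Gamma_{j(\nu)}$ and the set of units under $\nu$, these units choose children of $\nu$ independently and uniformly. Rule (ii) therefore applies with probability at most $\eta/r$ at each of the $r$ depths.
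\end{itemize}
For rule (iii), fix a bin in a cell $C$. The expected number of cycles through it with $i$ units is at most $((k+1)d_J)^i/|C|$, since the last port must choose this bin within $C$. Summing over all bins, rule (iii) discards $O(L^{1/10})$ units in expectation.

The expected number of spoiled units is thus at most $4\eta L/q$. With probability at least $0.96$ there are at most $cL/q$ of them, and they meet at most $ckL/q$ variable bins. Let $A$ consist of the remaining bins among those found above. Then $|A|\geq2ckL/q=ckm$. Every check node in $N(A)$ has exactly one active unit, so $A$ is $k$-bounded and $|N(A)|\leq m$.

{\bf Step 4.} (Subgraphs that use few bins of each cell)

\begin{fact}\label{F4}
With probability $1-o(1)$, every subgraph $H$ of $\Gamma$ that contains at most $D_C^{-M}|C|$ bins of each cell $C$ satisfies $e(H)\leq(1+\zeta)v(H)+\sqrt L$.
\end{fact}

Fix a set $Q$ of bins and put $h_C=|Q\cap C|/|C|$. For $B\in Q\cap C$, define $\phi_B=\ln(1/h_C)$ and $\psi_B=\ln(D_C/h_C)$. For a unit $w$ whose ports go to the bins $B_1,\ldots,B_{k+1}$, let
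\[
W_w=\sum_{I}\ \sum_{i\in I}\exp\Big(\sum_{l\in I}\phi_{B_l}-\psi_{B_i}\Big),
\]
where $I$ runs over the sets of ports of $w$ that all land in $Q$. Given the cells $C_1,\ldots,C_{k+1}$ of the ports, port $l$ lands in $Q$ independently with probability $h_{C_l}$. The conditional mean of $W_w$ is therefore at most $2^{k+1}\sum_ih_{C_i}/D_{C_i}$. A cell $C$ receives $D_C|C|$ ports in expectation, so $\sum_w\E W_w\leq2^{k+1}|Q|$. By independence, $\E\prod_w(1+W_w)\leq\exp(2^{k+1}|Q|)$.

There are $\exp(o(\sqrt L))$ possible vectors $(h_C)$. Each arises from at most $\exp(|Q|+\sum_{B\in Q}\phi_B)$ sets $Q$. By Markov's inequality and a union bound, with probability $1-o(1)$ every $Q$ satisfies
\begin{equation}\label{eq:union}
\sum_w\ln(1+W_w)\leq\sum_{B\in Q}\phi_B+(2^{k+1}+1)|Q|+\sqrt L .
\end{equation}

Suppose that (\ref{eq:union}) holds and that $H$ violates the fact. Replace $H$ by a subgraph that maximizes $e(H)-(1+\zeta)v(H)$. Then $e(H)>\sqrt L$, and every set of $i$ nodes is incident with at least $(1+\zeta)i$ edges of $H$. Let $Q$ be the set of bins of $H$. For a unit $w$ of $H$, let $\psi_w$ be the least value of $\psi_B$ over its neighbors in $H$. Put $\Psi=\sum_{B\in Q}\deg_H(B)\psi_B$.

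An edge $wB$ is incident with the set of nodes having $\psi>z$ exactly when $\psi_B>z$. Applying the incidence bound to this set and integrating over $z\geq0$ gives
\begin{equation}\label{eq:level}
\Psi\geq(1+\zeta)\Big(\sum_{w\in H}\psi_w+\sum_{B\in Q}\psi_B\Big).
\end{equation}
In (\ref{eq:union}), keep for each unit of $H$ only the term in which $I$ is its set of ports in $H$ and $i$ attains $\psi_w$. Using $\phi_B\leq\psi_B$, $|Q|\leq e(H)$ and (\ref{eq:level}), we obtain
\[
\sum_{B\in Q}\deg_H(B)\phi_B\leq\frac{\Psi}{1+\zeta}+(2^{k+1}+2)e(H).
\]
The hypothesis gives $\phi_B\geq M\ln D_C$ for $B\in Q\cap C$. Hence $\phi_B\geq(1-1/M)\psi_B$ and $\Psi\geq Me(H)$. Since $1-1/(1+\zeta)\geq\zeta/2$, it follows that $\zeta M/2-1\leq2^{k+1}+2$. This contradicts the choice of $M$.

{\bf Step 5.} (Separating the bins of the remaining cells)
In Steps 5 and 6, the game has value at most $s_0$. Call a subgraph $H$ of $\Gamma^*$ {\em admissible} if its maximum degree is at most $\Lambda$ and it contains the check port of each of its units. A cell $C$ is {\em heavy} for $H$ if $H$ contains more than $D_C^{-M}|C|$ of its bins. The bins of a heavy cell are also called heavy.

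\begin{fact}\label{F5}
With probability $1-o(1)$, from every admissible $H$ one can delete at most $2\zeta v(H)+\gamma'L+o(L)$ nodes so that no path of length at most $r$ joins two heavy bins in the remaining graph.
\end{fact}

We first prove four estimates for a fixed set $\mathcal H$ of cells. Let $Z$ be the set of variable cells in $\mathcal H$, and take $U_Z$ from Fact~\ref{F2}. Define the following sets of units.
\begin{itemize}
\item $Y_1$ consists of the units with $u\notin U_Z$ and $\kappa_Z(u,x)>\delta$.
\item $Y_2$ consists of the units with $\kappa_Z(u,x)\leq\delta$ that are the last unit of a path of length at most $r$ in $\Gamma_0$ between two bins of $Z$.
\item $X_j$ consists of the units with leaf $j$ that are within distance $r$ in $\Gamma_{j-1}$ of a bin in a cell of $\mathcal H$. The subset of those whose type has first entry $u$ is $X_{j,u}$.
\end{itemize}
For $C=(u,j,t)$, put $y_C=|X_{j,u}|/T_j$, and let $n_i(C)$ be the number of bins of $C$ adjacent to at least $i$ units of $X_j$. We claim that
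\begin{align}
|Y_1|&\leq(\delta\mu(Z)+\gamma')L+L^{2/3}, & |Y_2|&\leq\delta d_0^{r+3}\mu(Z)L+L^{2/3},\label{eq:Y}\\
n_1(C)&\leq y_C+L^{2/3}, & n_2(C)&\leq y_C^2/|C|+L^{2/3},\label{eq:n}
\end{align}
each except with probability $\exp(-\Omega(L^{1/3}))$.

The bound on $Y_1$ follows from Fact~\ref{F2} and (R3). For (\ref{eq:n}), condition on all types, all leaves and all ports of rank less than $j$. This determines $X_j$. The units of $X_{j,u}$ then choose any given bin of $C$ independently, with probability $1/(T_j|C|)$ each. So the means of $n_1(C)$ and $n_2(C)$ are at most $y_C$ and $y_C^2/|C|$, and (R3) applies.

For $Y_2$, call a variable port $P$ of a unit $w$ {\em reached} if some path of length at most $r$ joins a bin of $Z$ to $w$, avoids $P$, and uses only variable bins with at most $2\alpha$ ports other than $P$. Whether $P$ is reached does not depend on where $P$ lands. The bins on such paths have at most $2\alpha+1$ ports, and $Z$ has $kL\mu(Z)/\alpha$ bins. Hence there are always at most $d_0^{r+3}\mu(Z)L$ reached ports. Every unit of $Y_2$ has a reached port that lands in $Z$. Given all other choices, a port of a unit with $\kappa_Z\leq\delta$ does so with probability at most $\delta$. Thus $\E|Y_2|\leq\delta d_0^{r+3}\mu(Z)L$. Resampling one unit changes $O(1)$ edges of the bounded-degree graph $\Gamma_0$, and so changes $|Y_2|$ by $O(1)$. Again (R3) applies.

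There are at most $2^{L^{1/10}}$ sets $\mathcal H$. With probability $1-o(1)$, therefore, (\ref{eq:Y}) and (\ref{eq:n}) hold for all $\mathcal H$ and all $C$. Assume this. Let $H$ be admissible, with $s=v(H)$ nodes and bin set $Q$, and let $\mathcal H$ be its set of heavy cells. The heavy cells of rank less than $j$ contain at most $d_{j-1}^Ms$ bins in total. Consequently,
\begin{equation}\label{eq:X}
\mu(Z)L\leq d_0^{M+1}s,\qquad |X_j|\leq d_{j-1}^{M+r+1}s .
\end{equation}

We first delete from $H$ the units in $Y_1\cup Y_2$ and the units with $u\in U_Z$. There are at most $L\mu(U_Z)/D_*$ check bins with $u\in U_Z$. Since $H$ is admissible, it has at most $\Lambda L\mu(U_Z)/D_*\leq\delta\mu(Z)L$ units with $u\in U_Z$. By (\ref{eq:Y}) and (\ref{eq:X}), the number of deleted units is at most
\[
3\delta d_0^{M+r+4}s+\gamma'L+o(L)=\zeta s+\gamma'L+o(L).
\]

We then delete the {\em bad} bins. A bin of $Q$ of rank $j\geq1$ is bad if it has two neighbors in $X_j$, or if it is heavy and has a neighbor in $X_j$. Fix $j$ and $u$, and write $T=T_j$. The number $y=y_C$ is the same for all the cells $C=(u,j,t)$. Moreover, $y/|C|=\omega D_C$, where $\omega=|X_{j,u}|/(L\mu(u)p_j)$ does not depend on $t$. We count the bad bins of $C$ in three cases.

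{\em Case 1 ($\omega D_C\geq T$)}: The whole cell has $|C|\leq y/T$ bins.

{\em Case 2 ($\omega D_C\leq D_C^{-M}/T$)}: Here $y^2/|C|\leq y/T$. If $C$ is heavy, then also $y\leq D_C^{-M}|C|/T\leq|Q\cap C|/T$. By (\ref{eq:n}), the cell has at most $(y+|Q\cap C|)/T+2L^{2/3}$ bad bins.

{\em Case 3 ($D_C^{-M-1}/T<\omega<T/D_C$)}: The cell has at most $n_1(C)\leq y+L^{2/3}$ bad bins. Since $D_{j,t+1}=T^2D_{j,t}^{M+1}$, these intervals for $\omega$ are disjoint for different $t$. So this case occurs for at most one $t$.

Summing over $t$ and $u$, the number of bad bins of rank $j$ is at most $(2|X_j|+s)/T_j+o(L)$. By (\ref{eq:X}) and the choice of $T_j$, this is at most $2^{-j}\zeta s+o(L)$. In total there are at most $\zeta s+o(L)$ bad bins.

Suppose that a path of length at most $r$ between two heavy bins survives the deletions. Let $j$ be the largest rank on it. If $j=0$, its last unit has $u\in U_Z$ or lies in $Y_1\cup Y_2$, a contradiction. Let $j\geq1$. Each unit has only one check port, so two successive bins of rank $j$ on the path would contradict Fact~\ref{F3}. Hence the path has exactly one bin $B$ of rank $j$, and the rest of it lies in $\Gamma_{j-1}$. If $B$ is an end of the path, then it is heavy and its neighbor on the path is in $X_j$. Otherwise, both of its neighbors on the path are in $X_j$. In both cases $B$ is bad, a contradiction. This proves Fact~\ref{F5}.

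{\bf Step 6.} (Proof of Fact~\ref{F1}(b))
Assume the conclusions of Facts~\ref{F4} and~\ref{F5}. Let $F$ be a subgraph of $G_0$ with check degrees at most $\Delta$. Replace each edge of $F$ by its path of length two through a unit. This gives an admissible graph $H$. Each unit of $H$ adds one node and one check port, so
\[
e(H)-v(H)=e(F)-v(F),\qquad s:=v(H)\leq(\alpha+1)v(F).
\]
Delete the nodes given by Fact~\ref{F5}, and then remove all components that are trees. By rule (iii), each remaining component has more than $r$ nodes. The balls of radius $\lfloor r/2\rfloor$ around the remaining heavy bins are disjoint, and each has at least $r/2$ nodes. So at most $2s/r\leq\zeta s$ heavy bins remain. Delete these too. Fact~\ref{F4} applies to what is left.

Deleting a node lowers $e-v$ by at most $\Lambda$, and removing a tree component raises it. Therefore
\[
e(F)-v(F)\leq\Lambda(3\zeta s+\gamma'L)+\zeta s+o(L)\leq4\Lambda\zeta s+2\Lambda\gamma'L\leq\theta v(F)+\gamma m .
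\]
This completes the proof of Fact~\ref{F1}.

{\bf Step 7.} (Elementary codewords)
The next argument looks for two matchings that cover the same nodes, as in work on $2$-regular subhypergraphs \cite{MV}. Put $k=2^{20\alpha/c}$ and $a_0=\lfloor cm/(4\alpha)\rfloor$, with $m$ large enough that $a_0\geq1$.

\begin{fact}\label{F6}
Every $k$-bounded set $A'$ with $|A'|\geq ckm/2$ and $|N(A')|\leq m$ contains an elementary codeword of weight between $a_0$ and $2a_0$.
\end{fact}

A {\em packing} is a set of $a_0$ nodes of $A'$ with pairwise disjoint neighborhoods. If we choose its nodes one at a time, each choice excludes at most $\alpha k$ nodes, so at least $\alpha ka_0$ options always remain. Hence there are at least $(\alpha ka_0)^{a_0}/a_0!\geq k^{a_0}$ packings, and at least $k^{a_0}2^{-m}$ of them have the same neighborhood. Fix one of these, $P$.

At most $2^{a_0}k^{a_0/2}$ of them have fewer than $a_0/2$ nodes outside $P$. Indeed, such a packing is determined by its intersection with $P$, and then by repeatedly choosing the node that covers the first uncovered check node of $N(P)$. Since $m\leq8\alpha a_0/c$, we have $k^{a_0/2}>2^{m+a_0}$. So some packing $P'$ has $N(P')=N(P)$ and $|P'\setminus P|\geq a_0/2$. The symmetric difference of $P$ and $P'$ meets every check node zero or two times, as required.

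{\bf Step 8.} (Completion to a regular graph)
Let $\beta\geq\beta_0$. Take $\lambda'$ from (R4) with $\xi=\epsilon/8$, and put $\lambda=\lambda'/2$.

\begin{fact}\label{F7}
Let $G_1$ be a Tanner graph of variable degree $\alpha$, check degrees at most $\beta$ and girth at least $g$. In randomized polynomial time, with probability at least $0.99$, one can extend $G_1$ to an $(\alpha,\beta)$-regular Tanner graph $G$ of girth at least $g$ with $n$ variable nodes, such that $v(G_1)\leq\min(n^\sigma,\lambda n)$ and the following holds. For every set $S$ of at most $\lambda n$ variable nodes, with $S_0$ its part in $G_1$,
\begin{equation}\label{eq:pad}
|N(S)|\geq|N(S_0)|+(\alpha-1-\epsilon/4)\,|S\setminus S_0| .
\end{equation}
\end{fact}

First add fewer than $\beta$ variable nodes, each with $\alpha$ new check nodes of its own, so that the number of variable nodes is a multiple of $\beta$. The number of edges missing at the check nodes is then $\beta h$ for an integer $h$. Let $\ell\geq\max(g,32/\epsilon)$ be a multiple of four. By (R4) and repeated sampling, obtain an $(\alpha,\beta)$-regular graph $G_2$ of girth greater than $\ell$ that has the expansion stated there. Take its size to be a sufficiently large polynomial in $v(G_1)$.

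Greedily choose $h$ check nodes of $G_2$ at pairwise distance greater than $\ell$, and delete them. Call their $\beta h$ former neighbors {\em terminals}. In the resulting graph $G_2'$, the terminals are at pairwise distance greater than $\ell-2$. Attach one missing edge to each terminal. The result $G$ is $(\alpha,\beta)$-regular. Every new cycle contains a path of $G_2'$ between two terminals, so $G$ has girth at least $g$.

To prove (\ref{eq:pad}), consider a component of the subgraph of $G_2'$ induced by the nodes of $S$ in $G_2'$ and their neighbors. Suppose that it has $i$ variable nodes. If it is a tree with at most one terminal, it has at least $(\alpha-1)i$ check nodes. Otherwise it has at most $4i/\ell$ terminals. For a single terminal, this follows from the girth. For several terminals, the balls of radius $\ell/2-1$ around them in the component are disjoint and contain at least $\ell/4$ variable nodes each. The expansion of $G_2$ then gives at least $(\alpha-1-\epsilon/8-4/\ell)i\geq(\alpha-1-\epsilon/4)i$ check nodes. Summing over the components, and adding $N(S_0)$ and the check nodes of the added variable nodes, gives (\ref{eq:pad}).

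{\bf Step 9.} (From an algorithm to a decision on the game)
Fact~\ref{F1}(b) allows small dense subgraphs, and an algorithm might return one of them. We handle this by calling it repeatedly.

\begin{fact}\label{F8}
In Fact~\ref{F1}, with any $k$, let $\gamma<\theta c/(2\beta_0)$. Suppose that a randomized polynomial-time procedure has the following property. Whenever the set $A$ of (a) exists and fewer than $cm/2$ variable nodes are deleted from $G_0$, it finds in the remaining graph, with probability at least $1/2$, a nonempty subgraph $F$ with check degrees at most $\Delta$ and $e(F)\geq(1+2\theta)v(F)$. Then {\rm NP} $\subseteq$ {\rm BPP}.
\end{fact}

We proceed in rounds. In each round, run the procedure up to $m$ times, and reject if no valid $F$ is found. Otherwise, drop the isolated nodes of $F$, and delete from the current graph every variable node adjacent to a check node of $F$. This deletes at most $\beta_0v(F)$ nodes, and makes the subgraphs found in different rounds node-disjoint. Accept as soon as their union $F^*$ has at least $cm/(2\beta_0)$ nodes.

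Before acceptance, fewer than $cm/2$ nodes have been deleted. So if $A$ exists, we accept with probability at least $1-m2^{-m}$. On acceptance, $e(F^*)-(1+\theta)v(F^*)\geq\theta v(F^*)>\gamma m$, which the conclusion of (b) forbids. Hence we have a bounded-error algorithm for the problem in (R1), and Fact~\ref{F8} follows.

Now apply Fact~\ref{F1} with $k$ as in Step 7, $\theta=\epsilon/(4\alpha)$, and $\gamma$ as in Fact~\ref{F8}. Suppose that {\em Find-TS} has an efficient algorithm. Let $G_1$ be obtained from $G_0$ by deleting fewer than $cm/2$ variable nodes. If $A$ exists, then $G_1$ has an elementary codeword by Fact~\ref{F6}. So the graph $G$ of Fact~\ref{F7} satisfies the promise of {\em Find-TS}.

With probability at least $1/2$, both (\ref{eq:pad}) holds and the algorithm returns a valid set $S$. By (\ref{eq:b}), $|N(S)|\leq(\alpha-1-\epsilon/2)|S|$. By (\ref{eq:pad}), $S_0$ is then nonempty and $|N(S_0)|\leq(\alpha-1-\epsilon/2)|S_0|$. Thus $F=G_1(S_0)$ has check degrees at most $\Delta$, has $v(F)\leq\alpha|S_0|$, and satisfies
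\[
e(F)-v(F)\geq\epsilon|S_0|/2\geq2\theta v(F).
\]
Fact~\ref{F8} completes the proof.
\end{proof}

The constant $\alpha-2$ in Theorem~\ref{T1} is best possible. If the girth is at least six, the variable nodes of a shortest cycle form an $(a,(\alpha-2)a)$ LETS with $a=O(\log n)$, which breadth-first search finds.

\begin{theo}\label{T2}
For every $\alpha\geq3$ and $0<\epsilon\leq1$ there is $\beta_0$ such that {\em Gap-$b$-LETS} is hard for all $\beta\geq\beta_0$, $\sigma>0$ and $g$.
\end{theo}

\begin{proof}
Apply Fact~\ref{F1} with $\Delta=2$, $k$ as in Step 7, $\theta=\epsilon/(4\alpha)$ and $\gamma<\epsilon c/(48\alpha)$. Take $m$ large enough that $a_0\geq\max(g,3)$. Then $\gamma m<\epsilon a_0/6$.

For each $a$ between $a_0$ and $2a_0$, let $G_1$ be the disjoint union of $G_0$ and a cycle with $a$ variable nodes, each of which has $\alpha-2$ further check nodes of its own. Extend $G_1$ by Fact~\ref{F7}, using the same graph $G_2$ for all $a$. The cycle is a LETS of size $a$, and we include it in the input.

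If the conclusion of Fact~\ref{F1}(a) holds, then by Fact~\ref{F6} at least one of these instances has an $(a,0)$ LETS. Suppose that the conclusion of Fact~\ref{F1}(b) holds. It then holds for $G_1$ as well, because every subgraph of the added component has $e\leq v$. Let $S$ be an ETS of size $a$. Since $\theta(\alpha+1)\leq\epsilon/3$, we have
\[
(\alpha-1)|S_0|-|N(S_0)|\leq\epsilon|S_0|/3+\gamma m .
\]
By (\ref{eq:pad}), $|N(S)|\geq(\alpha-1-\epsilon/3)a-\gamma m>(\alpha-1-\epsilon/2)a$. By (\ref{eq:b}), $b>(\alpha-2-\epsilon)a$. So all the instances are of the second kind. An algorithm for {\em Gap-$b$-LETS}, with its error reduced by repetition and run on every instance, therefore solves the problem in (R1).
\end{proof}

\section{Computational Complexity of Finding EABSs and Related Structures}
\label{sec4}

For $\alpha=3$, EABSs and LETSs coincide, so Theorems~\ref{T1} and~\ref{T2} apply to EABSs as they stand. For larger $\alpha$, no condition on $b$ is needed.

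\begin{theo}\label{T3}
For every $\alpha\geq4$ and every sufficiently large $\beta$, there is $\lambda>0$ such that {\em Find-EABS} is hard for every $\sigma>0$ and every $g$.
\end{theo}

\begin{proof}
Each variable node of an EABS has more than $\alpha/2\geq2$ neighbors of degree two. Hence $b\leq(\alpha-3)a$. Apply Theorem~\ref{T1} with $\Delta=2$ and $\epsilon=1$.
\end{proof}

The next result uses the standard techniques of ball growing and minimum cuts. It shows that, for $\alpha\geq5$, the restriction to $\Delta$-bounded sets cannot be removed from Theorem~\ref{T1}.

\begin{theo}\label{T4}
For all $\alpha,\beta\geq3$ and rational $\epsilon>0$, there are a constant $C$ and a deterministic polynomial-time algorithm with the following property. Given an $(\alpha,\beta)$-regular Tanner graph that has a nonzero codeword of weight $a^*$, it finds an $(a,b)$ TS with $a\leq(a^*)^C$ and $b\leq(\alpha/2+\epsilon)a$.
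\end{theo}

\begin{proof}
Let $S$ be the support of the codeword, and let $v\in S$. Let $V_i$ be the set of variable nodes within distance $2i$ of $v$, and put $S_i=S\cap V_i$. For some $i$ with $1\leq i\leq1+\ln a^*/\ln(1+\epsilon/\alpha)$, we have $|S_i|\leq(1+\epsilon/\alpha)|S_{i-1}|$. Every check node adjacent to $S_{i-1}$ has at least two neighbors in $S_i$. So $G(S_i)$ has at most $\epsilon|S_i|$ check nodes of degree one, and $|N(S_i)|\leq(\alpha+\epsilon)|S_i|/2$. Thus the function $f(X)=|N(X)|-(\alpha/2+\epsilon)|X|$ is negative at $S_i$.

The function $f$ is submodular, and can be minimized over the subsets of $V_i$ by a minimum cut computation. For $i=1,2,\ldots$, the algorithm does this for every center $v$, until it finds a set $X$ with $f(X)<0$. Since $a^*\geq2$, we have $|X|\leq(\alpha\beta)^{i+1}\leq(a^*)^C$ for a suitable $C$.

In a uniformly random subset of $X$, each check node of $N(X)$ is unsatisfied with probability $1/2$. So the mean of $b-(\alpha/2+\epsilon)a$ is $f(X)/2<0$. The method of conditional expectations finds a subset for which this quantity is negative, and such a subset is nonempty.
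\end{proof}

Finally, Fact~\ref{F1}(b) concerns all subgraphs and not only those of the form $G(S)$. This gives a statement about general bipartite graphs.

\begin{theo}\label{T5}
For all integers $K,\Delta\geq3$ and every $0<\epsilon\leq1$, there is $\beta_0$ such that the following problem is hard. Given a bipartite graph of maximum degree at most $\beta_0$ that has a $K$-regular subgraph, find a nonempty subgraph of maximum degree at most $\Delta$ and average degree at least $2+\epsilon$. In particular, it is hard to find a $3$-regular subgraph.
\end{theo}

\begin{proof}
Let $k=2/c=2\cdot40^\alpha$, and choose $\alpha$ so large that $\alpha\geq C_K\log\log k$. Apply Fact~\ref{F1} with $\theta=\epsilon/4$ and with $\gamma$ as in Fact~\ref{F8}. Suppose that the set $A$ exists and that fewer than $cm/2$ variable nodes are deleted. The remaining part $A'$ of $A$ has $|A'|\geq m\geq|N(A')|$. So $G_0(A')$ has average degree at least $\alpha$ and maximum degree at most $k$. By (R5), it has a $K$-regular subgraph. An algorithm for the stated problem therefore returns a subgraph $F$ of maximum degree at most $\Delta$ with $e(F)\geq(1+2\theta)v(F)$, and Fact~\ref{F8} applies.
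\end{proof}

\section{Conclusion}
\label{sec5}

Assuming RP $\neq$ NP, we determined the smallest ratio $b/a$ that an efficient search for small elementary trapping sets can guarantee as the check degree grows. For every variable degree $\alpha\geq3$ it is $\alpha-2$, the ratio of a cycle, even when the code has an elementary codeword of weight at most $n^\sigma$ and the girth exceeds any fixed bound. For $\alpha\geq4$ and large check degree, no efficient search is guaranteed to find any small EABS in such a code. The hardness established in \cite{DB} for single classes $(a,b)$ thus persists, at these check degrees, when both $a$ and $b$ are relaxed by nearly as much as possible.

Our reductions are randomized, and the check degree they need comes from a nested recursion and is far beyond practical values. It remains open whether the reductions can be made deterministic, and what the best achievable ratio is for a fixed pair such as $(3,6)$.

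\begin{thebibliography}{99}

\bibitem{Ric} T. Richardson, ``Error floors of LDPC codes,'' in {\em Proc. 41st Allerton Conf.}, 2003.

\bibitem{HB} Y. Hashemi and A. H. Banihashemi, ``New characterization and efficient exhaustive search algorithm for leafless elementary trapping sets of variable-regular LDPC codes,'' {\em IEEE Trans. Inf. Theory}, vol. 62, 2016.

\bibitem{Dol} L. Dolecek, Z. Zhang, V. Anantharam, M. J. Wainwright, and B. Nikoli\'c, ``Analysis of absorbing sets and fully absorbing sets of array-based LDPC codes,'' {\em IEEE Trans. Inf. Theory}, vol. 56, 2010.

\bibitem{MM} A. McGregor and O. Milenkovic, ``On the hardness of approximating stopping and trapping sets,'' {\em IEEE Trans. Inf. Theory}, vol. 56, 2010.

\bibitem{DB} A. Dehghan and A. H. Banihashemi, ``Hardness results on finding leafless elementary trapping sets and elementary absorbing sets of LDPC codes,'' arXiv:1711.10543, 2017.

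\bibitem{Jia} C. Jia, Q. Peng, K. Liu, G. Wang, and G. Yan, ``On the intractability of the minimum distance problem for regular LDPC codes,'' arXiv:2606.23161, 2026.

\bibitem{GJ} M. R. Garey and D. S. Johnson, {\em Computers and Intractability}. Freeman, 1979.

\bibitem{DKKMS} I. Dinur, S. Khot, G. Kindler, D. Minzer, and M. Safra, ``Towards a proof of the 2-to-1 games conjecture?'' in {\em Proc. STOC}, 2018.

\bibitem{KMS} S. Khot, D. Minzer, and M. Safra, ``Pseudorandom sets in Grassmann graph have near-perfect expansion,'' {\em Ann. of Math.}, vol. 198, 2023.

\bibitem{KKMO} S. Khot, G. Kindler, E. Mossel, and R. O'Donnell, ``Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?'' {\em SIAM J. Comput.}, vol. 37, 2007.

\bibitem{MOO} E. Mossel, R. O'Donnell, and K. Oleszkiewicz, ``Noise stability of functions with low influences: Invariance and optimality,'' {\em Ann. of Math.}, vol. 171, 2010.

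\bibitem{Tre} L. Trevisan, ``Non-approximability results for optimization problems on bounded degree instances,'' in {\em Proc. STOC}, 2001.

\bibitem{PRS} L. Pyber, V. R\"odl, and E. Szemer\'edi, ``Dense graphs without 3-regular subgraphs,'' {\em J. Combin. Theory Ser. B}, vol. 63, 1995.

\bibitem{McD} C. McDiarmid, ``On the method of bounded differences,'' in {\em Surveys in Combinatorics}. Cambridge Univ. Press, 1989.

\bibitem{DBc} A. Dehghan and A. H. Banihashemi, ``On the Tanner graph cycle distribution of random LDPC, random protograph-based LDPC, and random quasi-cyclic LDPC code ensembles,'' {\em IEEE Trans. Inf. Theory}, vol. 64, 2018.

\bibitem{RU} T. Richardson and R. Urbanke, {\em Modern Coding Theory}. Cambridge Univ. Press, 2008.

\bibitem{JS} O. Janzer and B. Sudakov, ``Resolution of the Erd\H{o}s--Sauer problem on regular subgraphs,'' {\em Forum Math. Pi}, vol. 11, 2023.

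\bibitem{MV} D. Mubayi and J. Verstra\"ete, ``Two-regular subgraphs of hypergraphs,'' {\em J. Combin. Theory Ser. B}, vol. 99, 2009.

\end{thebibliography}

\end{document}
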